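# Dynamic Stochastic Approximation and Non-Linear Filtering: A Sharp Comparison for Bounded Trends

Claude

*Autonomous unpublished manuscript*

The root of an unknown regression function moves, uninfluenced by the observations, in a known compact convex subset of $\mathbf R^k$ of diameter $D$. The regression function may change at every step, subject to known slope bounds $d\le A$. The errors are martingale differences with variance at most $\sigma^2$ in each direction. It is shown that every predictor designed for direct observation of the root in Gaussian noise of variance $\sigma^2/d^2$ can be turned into a stochastic approximation procedure. On every trajectory, the total mean square error over a given horizon grows at most by the factor $\Lambda(1+A^2D^2/\sigma^2)$, where $\Lambda\ge1$ and $\Lambda+1/\Lambda=1+A^2/d^2$. For $k=1$, and for gradients of smooth strongly convex functions, one may take $\Lambda=(3+A/d)/4$. Both values are best possible, the first for $k\ge2$. If the root nearly obeys a known, nearly non-expansive law, the factor reduces to $\Lambda+\varepsilon$, up to an explicit additive term.

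## 1. INTRODUCTION

Dupač [6] adapted the Robbins–Monro method [13] to a root with a linear trend. Uosaki [17] admitted a known non-linear trend on the line.

Sorour [16] treated the law $\theta_{n+1}=g_n(\theta_n)+v_n$ in $\mathbf R^k$. He proved convergence for nearly non-expansive $g_n$ and small $v_n$. For contracting $g_n$ and random $v_n$, he stated that the mean square error stays below an unspecified constant. He named non-linear filtering as an application.

Later work deals with particular classes of trends. Ruppert [14] considered roots belonging to a given function class, and Hall and Willett [11] considered contractive dynamical models. Besbes, Gur and Zeevi [3] and Cutler, Drusvyatskiy and Harchaoui [4] bounded the variation or the drift. Baby and Wang found the rate for bounded variation, first for direct observations [1] and then, by a separate argument, for strongly convex losses [2]. Khodadadian [10] treated affine regression functions and squared variation.

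On the filtering side, Safonov and Athans [15] gave conditions under which constant-gain extended Kalman filters do not diverge in spite of modelling errors.

These works leave a basic question open. A filter knows how the observations depend on the state, and a stochastic approximation procedure does not. How much accuracy does this cost for a given, arbitrary trend? We know of no earlier bound on the ratio of the two errors that holds for general trends.

We answer this question for trends in a known compact convex set and regression functions with two-sided slope bounds. In Section 4, any predictor is converted into a procedure which is worse by at most an explicit factor on every trajectory. The factor does not depend on the dimension or the horizon. In Section 5, we compare with the optimal non-linear filter of a random trend. We obtain a recursive procedure, and also a single procedure for all stationary trends. In Section 6, we show that the constant $\Lambda$ cannot be lowered.

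All results concern the error summed over time, not convergence at every instant. The procedures operate on probability measures, and we make no claim about their computational cost.

Our method keeps a probability law for the observations which the filter *would receive in the future*, and corrects this law by the real observations. Future observations were used as the object of learning, in bandit problems, by Liu, Kuang and Van Roy [12]. Our correction step is a form of exponential weighting with a quadratic surrogate loss, as in van Erven and Koolen [7], combined with an inequality of Delyon [5].

## 2. DESCRIPTION OF THE PROCEDURE

Let $K\subset\mathbf R^k$ be a known compact convex set of diameter at most $D$. We write $\mathcal N_\theta$ for the normal law with mean $\theta$ and unit covariance matrix, $H(\cdot\|\cdot)$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information. Logarithms are natural, and $\operatorname{Var}\chi=\mathsf E\|\chi-\mathsf E\chi\|^2$.

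The unknown function $M_n:\mathbf R^k\to\mathbf R^k$ has the root $\theta_n\in K$. A *procedure* chooses $X_n$ on the basis of $Y_1,\dots,Y_{n-1}$ and observes

$$Y_n=M_n(X_n)+W_n. \tag{2.1}$$

Thus $X_n$ is the point of measurement, denoted by $X^*_{n-1}$ in [16]. We put

$$e_n=X_n-\theta_n,\qquad F_n=M_n(X_n),\qquad \mathcal E_N=\sum_{n=1}^N\mathsf E\|e_n\|^2 .$$

Let $d$ and $\sigma$ be the bounds on the slope and on the errors specified in Section 3. In the corresponding *filtering problem* one observes

$$Z_n=\theta_n+(\sigma/d)\,G_n, \tag{2.2}$$

where the $G_n$ are standard normal vectors, independent of each other and of everything else. A *predictor* $\phi$ is a sequence of Borel functions $\phi_n(Z_1,\dots,Z_{n-1})$. Its risk on a fixed trajectory $\theta=(\theta_n)$ is

$$R_N(\phi,\theta)=\sum_{n=1}^N\mathsf E\|\phi_n(Z_1,\dots,Z_{n-1})-\theta_n\|^2. \tag{2.3}$$

Replacing $x$ by $dx/\sigma$ and $Y_n$ by $Y_n/\sigma$, we may assume $d=\sigma=1$. We do so in the rest of this section and in all proofs. The procedure uses two constants $c\in(0,1]$ and $u\ge1$, also given in Section 3.

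**The correction step.** Suppose that before step $n$ we have a probability measure $\mu$ on a space of labels $\zeta$, and a point $y(\zeta)\in K$ for each label. Put $p(b)=1+c^2\|b\|^2/(3u)$. Choose $X_n$ to minimize

$$\int\log p(x-y(\zeta))\,\mu(d\zeta),\qquad x\in K. \tag{2.4}$$

After observing $Y_n$, set

$$b=X_n-y(\zeta),\qquad t=\frac cu\,(b,Y_n),\qquad f_n(\zeta)=\frac{\exp(t-t^2/6)}{p(b)} . \tag{2.5}$$

The corrected measure is $f_n\mu/\int f_n\,d\mu$.

**The centre of a law.** The *centre* of a probability measure $\nu$ on $\mathbf R^k$ is the point $y\in K$ which minimizes

$$\sup_{\theta\in K}\big\{\|\theta-y\|^2-2uH(\mathcal N_\theta\|\nu)\big\}. \tag{2.6}$$

This function of $y$ is continuous and strictly convex unless it is identically $-\infty$. In that case we take a fixed point of $K$.

**The procedure.** Fix $N$ and a predictor $\phi$. Let $Q_1$ be the law of $(z_1,\dots,z_N)$ under which $z_n$, given its predecessors, has the law $\mathcal N_{\phi_n(z_1,\dots,z_{n-1})}$.

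Before step $n$ we hold a law $Q_n$ of $(z_n,\dots,z_N)$. Take $\zeta=(z_{n+1},\dots,z_N)$ as the label; for $n=N$ there is only one label. Write

$$Q_n(dz_n,d\zeta)=Q_n'(d\zeta)\,\nu_{n,\zeta}(dz_n). \tag{2.7}$$

Perform the correction step with $\mu=Q_n'$ and with $y(\zeta)$ the centre of $\nu_{n,\zeta}$. The corrected measure is $Q_{n+1}$.

By the usual theorems on disintegration and measurable selection, all these choices can be made jointly measurable in the label and the past observations.

## 3. CONDITIONS

There is a filtration $(\mathcal F_n)$ such that the function $M_n$ is $\mathcal F_{n-1}$-measurable and $W_n$ is $\mathcal F_n$-measurable. In particular, $M_n$ may depend on the past observations. The constants $0<d\le A$ and $\sigma>0$ are known, and $\kappa=A/d$.

*Conditions on the regression function*

**R 1:** For all $x$ and $n$,
$$(x-\theta_n,M_n(x))\ge d\|x-\theta_n\|^2,\qquad \|M_n(x)\|\le A\|x-\theta_n\| .$$

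**R 2:** For all $x$ and $n$,
$$\big\|M_n(x)-\tfrac12(A+d)(x-\theta_n)\big\|\le\tfrac12(A-d)\|x-\theta_n\| .$$

Condition **R 1** consists of the conditions M 5 and M 1 of [16], the latter with $B=0$. Condition **R 2** implies **R 1**, and the two are equivalent for $k=1$. The gradient of a $d$-strongly convex function with $A$-Lipschitz gradient and minimum at $\theta_n$ satisfies **R 2**.

*Conditions on the trend*

**T 1:** All $\theta_n$ lie in $K$ and are $\mathcal F_0$-measurable. Thus the trend is not influenced by the observations.

**T 2:** For known maps $g_n$ and a known $s\in(0,1]$,
$$\theta_{n+1}=g_n(\theta_n)+v_n,\qquad \|v_n\|\le s,\qquad \|g_n(x)-g_n(y)\|\le(1+s)\|x-y\| .$$

*Condition on the errors*

**W 1:** For all $n$ and all $x\in\mathbf R^k$,
$$\mathsf E(W_n|\mathcal F_{n-1})=0,\qquad \mathsf E\big((x,W_n)^2|\mathcal F_{n-1}\big)\le\sigma^2\|x\|^2 .$$

*Choice of the constants*

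We put $u=1+A^2D^2/\sigma^2$. Each theorem has two versions, according to the condition assumed:

$$\text{under }\mathbf{R\,1}:\qquad \Lambda\ge1,\quad \Lambda+\frac1\Lambda=1+\kappa^2,\quad c=\frac1\Lambda; \tag{3.1}$$

$$\text{under }\mathbf{R\,2}:\qquad \Lambda=\frac{\kappa+3}4,\quad c=\frac2{\kappa+1}. \tag{3.2}$$

In both cases $\Lambda=1$ if $A=d$.

## 4. COMPARISON WITH AN ARBITRARY PREDICTOR ON EACH TRAJECTORY

In this section the trajectory $\theta$ is non-random and unknown. By conditioning on $\mathcal F_0$, the results also hold for random trends, with expectations on the right-hand sides.

**Theorem 4.1.** If **R 1** (or **R 2**), **T 1** and **W 1** hold, then for every $N$ and every predictor $\phi$ the procedure of Section 2 satisfies

$$\mathcal E_N\le\Lambda\Big(1+\frac{A^2D^2}{\sigma^2}\Big)R_N(\phi,\theta). \tag{4.1}$$

**Proof.** Let $P_n=\mathcal N_{\theta_n}\otimes\dots\otimes\mathcal N_{\theta_N}$. We shall prove, for an arbitrary initial law $Q_1$, that

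$$\mathcal E_N\le2\Lambda u\,H(P_1\|Q_1). \tag{4.2}$$

For the law $Q_1$ built from $\phi$, the chain rule gives $2H(P_1\|Q_1)=R_N(\phi,\theta)$, so that (4.1) follows. In our units, $u=1+\kappa^2D^2$. We write $\mathsf E_n$ for expectation given $\mathcal F_{n-1}$.

*(a) Information and variance.* Let $\chi$ be a random vector with values in a set of diameter at most $D$, and let $G$ be an independent standard normal vector. Put $I=I(\chi;\chi+G)$. For every law $\nu$,

$$\mathsf E\,H(\mathcal N_\chi\|\nu)=I+H(\text{law of }\chi+G\,\|\,\nu)\ge I. \tag{4.3}$$

We claim that

$$\frac{\operatorname{Var}\chi}{1+D^2/4}\le2I\le\operatorname{Var}\chi . \tag{4.4}$$

The right inequality is (4.3) with $\nu=\mathcal N_{\mathsf E\chi}$.

For the left one, put $m(r)=\mathsf E\|\chi-\mathsf E(\chi|\sqrt r\chi+G)\|^2$. By [9], $2I=\int_0^1m(r)\,dr$. Since $m$ is non-increasing, $m(1)\le2I$. The conditional mean of $\chi$ differs from its mean by at most $D$ times the total variation distance between the conditional and unconditional laws. Pinsker's inequality therefore gives

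$$\operatorname{Var}\chi-m(1)=\mathsf E\|\mathsf E(\chi|\chi+G)-\mathsf E\chi\|^2\le D^2I/2 .$$

Adding the two estimates proves (4.4).

*(b) The centre.* The centre $y$ of any law $\nu$ satisfies

$$\|\theta-y\|^2\le2uH(\mathcal N_\theta\|\nu)\qquad\text{for all }\theta\in K. \tag{4.5}$$

By (2.6), it is enough to find some $y\in K$ with this property. By compactness, it is enough to treat finitely many points $\theta^1,\dots,\theta^j$ with finite relative entropies. Let $\chi$ range over the random vectors with values among these points. The minimax theorem gives

$$\min_{y\in K}\max_i\big\{\|\theta^i-y\|^2-2uH(\mathcal N_{\theta^i}\|\nu)\big\}=\max_\chi\big\{\operatorname{Var}\chi-2u\,\mathsf EH(\mathcal N_\chi\|\nu)\big\}.$$

The right side is at most zero by (4.3) and (4.4).

*(c) A quadratic inequality.* For every $b\in\mathbf R^k$,

$$\|b-e_n\|^2+2c(b,F_n)-c^2\|b\|^2\ge\|e_n\|^2/\Lambda. \tag{4.6}$$

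If $\kappa=1$, then $c=1$ and $F_n=e_n$, so equality holds. Otherwise $c<1$, and the minimum of the left side over $b$ is

$$\|e_n\|^2-\frac{\|e_n-cF_n\|^2}{1-c^2}.$$

Under **R 1** we have $\kappa^2=c+1/c-1$, whence

$$\|e_n-cF_n\|^2\le(1-2c+c^2\kappa^2)\|e_n\|^2=(1-c)(1-c^2)\|e_n\|^2 .$$

The minimum is then at least $c\|e_n\|^2$. Under **R 2** we have $\|e_n-cF_n\|\le(1-c)\|e_n\|$, and the minimum is at least $\frac{2c}{1+c}\|e_n\|^2=\frac4{\kappa+3}\|e_n\|^2$. This proves (4.6).

*(d) The correction step.* Every correction step satisfies

$$\mathsf E_n\log\int f_n\,d\mu\le0, \tag{4.7}$$

$$\|y(\zeta)-\theta_n\|^2+2u\,\mathsf E_n\log f_n(\zeta)\ge\|e_n\|^2/\Lambda\qquad\text{for every }\zeta. \tag{4.8}$$

Indeed, $\|F_n\|\le\kappa D$, so **W 1** gives

$$\mathsf E_nt=\frac cu(b,F_n),\qquad \mathsf E_nt^2\le\frac{c^2}{u^2}(1+\kappa^2D^2)\|b\|^2=\frac{c^2}u\|b\|^2 .$$

We use the inequality $\exp(t-t^2/6)\le1+t+t^2/3$ from [5]. It holds because $\log(1+t+t^2/3)-t+t^2/6$ vanishes at zero and has the derivative $t^3/(9+9t+3t^2)$. Hence

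$$\mathsf E_nf_n(\zeta)\le1+\frac cu\,\frac{(b,F_n)}{p(b)} .$$

Projection onto $K$ does not increase the distance to any $y(\zeta)$. Thus $X_n$ minimizes (2.4) over all of $\mathbf R^k$, and differentiation gives $\int b/p(b)\,d\mu=0$. Therefore $\mathsf E_n\int f_n\,d\mu\le1$, and Jensen's inequality gives (4.7).

Next, $\log p(b)\le c^2\|b\|^2/(3u)$, so

$$2u\,\mathsf E_n\log f_n(\zeta)\ge2c(b,F_n)-\tfrac13c^2\|b\|^2-\tfrac23c^2\|b\|^2 .$$

Since $b-e_n=\theta_n-y(\zeta)$, (4.8) follows from (4.6).

We also note that $f_n\le\exp(3/2)$ and that $\mathsf E_n|\log f_n(\zeta)|$ is bounded uniformly in $\zeta$. This justifies the integrations below.

*(e) Summation.* Put $\Phi_n=2H(P_n\|Q_n)$, with $\Phi_{N+1}=0$. We may assume $\Phi_1<\infty$. The chain rule applied to (2.7), and the definition of $Q_{n+1}$, give

$$\Phi_n=2H(P_{n+1}\|Q_n')+2\int H(\mathcal N_{\theta_n}\|\nu_{n,\zeta})\,P_{n+1}(d\zeta),$$

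$$\Phi_{n+1}=2H(P_{n+1}\|Q_n')-2\int\log f_n\,dP_{n+1}+2\log\int f_n\,dQ_n' .$$

Subtracting, and using (4.5), (4.7) and (4.8), we obtain

$$\|e_n\|^2\le\Lambda u\,(\Phi_n-\mathsf E_n\Phi_{n+1}). \tag{4.9}$$

Taking expectations and summing over $n$ proves (4.2). ∎

There is a simple converse. If $M_n(x)=d(x-\theta_n)$ and the errors are independent and normal with variance $\sigma^2$ in each direction, then the vectors $X_n-Y_n/d$ have the law (2.2). In that case every procedure is a predictor.

Consequently, for **every** class of trajectories in $K$, the minimax value of $\mathcal E_N$ lies between the minimax value of $R_N$ and $\Lambda u$ times that value. Since (4.1) holds on each trajectory separately, a predictor which adapts to several classes yields a procedure which adapts to the same classes.

For $\kappa>1$, some dependence on $D$ is needed in (4.1). Take $k=d=\sigma=1$, $N=2$, $\theta_1\in[0,\ell]$ and $\theta_2=\ell\theta_1$. The predictor $\phi_1=0$, $\phi_2=\ell Z_1$ has risk at most $2\ell^2$. For a given $X_1$, consider the endpoint of $[0,\ell]$ farther from $X_1$, and the point of the interval at distance $(1-1/\kappa)\ell/2$ from this endpoint. With suitable slopes in $[1,\kappa]$, these two values of $\theta_1$ give the same law of $Y_1$. For one of them, $\mathsf E\|e_2\|^2\ge(1-1/\kappa)^2\ell^4/16$.

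This example uses strong expansion. Under **T 2**, the diameter enters only through an additive term, as the next theorem shows.

**Theorem 4.2.** For every $\varepsilon>0$ there is a constant $C$, depending only on $\varepsilon,k,d,A,\sigma,D$, with the following property. For all $N$, $s$, $(g_n)$ and every predictor $\phi$, there is a procedure such that **R 1** (or **R 2**), **T 1**, **T 2** and **W 1** imply

$$\mathcal E_N\le(\Lambda+\varepsilon)R_N(\phi,\theta)+C\Big(\frac1s+N\exp\Big(-\frac1{Cs}\Big)\Big). \tag{4.10}$$

**Proof.** We run the procedure of Section 2 inside a small moving ball, and fall back on the recursion of [16] when a test signals a large error.

Let $\Pi$ be the projection onto $K$, and replace $g_n$ by $\Pi g_n$. Then

$$\|g_n(x)-\theta_{n+1}\|\le\|x-\theta_n\|+s_1\qquad(x\in K), \tag{4.11}$$

where $s_1$ is a constant multiple of $s$. Choose $\varrho,\varepsilon_1\in(0,1)$ so that $u_1=1+4\kappa^2\varrho^2$ satisfies $(1+\varepsilon_1)\Lambda u_1\le\Lambda+\varepsilon$. Put

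$$\delta=\frac{\varrho^2}8,\qquad \omega=\min\Big(\frac\delta4,\frac{\varepsilon_1\delta^2}{8\kappa^2D^2}\Big),\qquad \ell=\frac{2D(k+\kappa^2D^2)}\omega,\qquad L=\Big\lfloor\frac\varrho{4s_1}\Big\rfloor .$$

We may assume that $s$ is small, and hence $L$ is large. For the remaining $s$, (4.10) holds with a large $C$ whenever all $X_n$ lie in $K$.

*The auxiliary recursion.* Let $\tilde Y_n=Y_n$ if $\|Y_n\|\le\ell$, and $\tilde Y_n=0$ otherwise. Starting from any $V_1\in K$, define

$$V_{n+1}=g_n\big(\Pi(V_n-a\tilde Y_n)\big),\qquad a=L^{-1/2}.$$

By (4.11),

$$\|V_{n+1}-\theta_{n+1}\|^2\le\|V_n-\theta_n\|^2-2a(\tilde Y_n,V_n-\theta_n)+a^2\ell^2+2Ds_1 .$$

Hence, on each interval $J$ of at most $L$ steps,

$$\sum_J(\tilde Y_n,V_n-\theta_n)\le\tfrac12(D^2+\ell^2+D)\sqrt L\le\omega L. \tag{4.12}$$

*The procedure.* Divide time into blocks of length $L$; the last may be shorter. Call step $n$ *active* if it is not in the first block and the sum of $(\tilde Y_j,X_j-V_j)$ over the earlier steps of its block is at most $\delta L$. Call the other steps *passive*.

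At a passive step, put $X_n=V_n$ and $Q_{n+1}=Q_n'$. Such a step leaves the test sum unchanged, so the passive steps form a final segment of their block.

At an active step, proceed as in Section 2, with $u$ replaced by $u_1$ and $K$ replaced by
$$K_n=\{x\in K:\|x-U_n\|\le\varrho\}.$$

The points $U_n$ are defined as follows. If $n$ is the $i$-th step of a block, put
$$\bar X_n=(1-1/i)\,g_{n-1}(\bar X_{n-1})+X_n/i,$$
the first term being absent for $i=1$. If a block ends at time $m$, put $U_n=g_{n-1}\circ\dots\circ g_m(\bar X_m)$ throughout the next block. Induction with (4.11) gives

$$\|U_n-\theta_n\|\le\frac1L\sum_{j=m-L+1}^m\|e_j\|+2Ls_1. \tag{4.13}$$

*Good blocks.* Call a block *good* if, on each of its subintervals $J$, both sums
$$\sum_J(\tilde Y_n-F_n,V_n-\theta_n),\qquad\sum_J(\tilde Y_n-F_n,X_n-V_n)$$
have absolute value at most $\omega L$. Their terms are bounded. Their conditional means have absolute value at most $D\,\mathsf E_n\|Y_n\|^2/\ell\le\omega/2$. By Azuma's inequality and a union bound over $J$, a block fails to be good with probability at most $q=C_1\exp(-L/C_1)$, where $C_1$ is a constant.

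In a good block, **R 1** and (4.12) give

$$\sum\|e_n\|^2\le\sum(F_n,X_n-V_n)+\sum(F_n,V_n-\theta_n)\le\delta L+\ell D+3\omega L\le2\delta L .$$

Since $\sqrt{2\delta}=\varrho/2$, (4.13) shows that $\theta_n\in K_n$ throughout the next block.

By the same inequalities, the passive steps of a good block contribute at most $2\omega L$ to $\sum\|e_n\|^2$. If a good block other than the first contains a passive step, then its active steps satisfy

$$\kappa D\sum\|e_n\|\ge\sum(F_n,X_n-V_n)\ge\delta L/2 .$$

By the Schwarz inequality, they contribute at least $\delta^2L/(4\kappa^2D^2)\ge2\omega L/\varepsilon_1$. Therefore

$$\mathcal E_N\le(1+\varepsilon_1)\,\mathsf E\sum_{n\text{ active}}\|e_n\|^2+D^2(L+Nq). \tag{4.14}$$

*Summation.* At a passive step, $\Phi_{n+1}\le\Phi_n$. At an active step with $\theta_n\in K_n$, (4.9) holds with $u_1$ in place of $u$. At any other active step, the bounds at the end of (d) give $\mathsf E_n\Phi_{n+1}\le\Phi_n+C_2$ for a constant $C_2$. These three cases are $\mathcal F_{n-1}$-measurable, and the last has probability at most $q$. Hence

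$$\mathsf E\sum_{n\text{ active}}\|e_n\|^2\le\Lambda u_1R_N(\phi,\theta)+(\Lambda u_1C_2+D^2)Nq .$$

Together with (4.14), this proves (4.10). ∎

## 5. COMPARISON WITH THE OPTIMAL FILTER FOR A RANDOM TREND

Let the trajectory have the law $\pi$, and put

$$R_N^*=\sum_{n=1}^N\mathsf E\|\theta_n-\mathsf E(\theta_n|Z_1,\dots,Z_{n-1})\|^2 .$$

This is the total prediction error of the optimal non-linear filter. By the converse noted in Section 4, no procedure can guarantee less than $R_N^*$. Theorem 4.1 guarantees $\Lambda uR_N^*$.

A simpler procedure, which needs no horizon, gives a bound at most three times larger. Take whole trajectories $\zeta=(y_1,y_2,\dots)$ as labels, and put $\pi_1=\pi$. At time $n$, perform the correction step with $\mu=\pi_n$ and $y(\zeta)=y_n$, and call the result $\pi_{n+1}$.

Suppose in particular that $\theta_{n+1}=g_n(\theta_n)+v_n$, with $\theta_1,v_1,v_2,\dots$ independent. Then only the law of $y_n$ under $\pi_n$ has to be stored. It is multiplied by $f_n$, normalized, mapped by $g_n$ and convolved with the law of $v_n$. This is the usual filtering recursion with $f_n$ in place of the likelihood. No Lipschitz condition on $g_n$ is required.

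**Theorem 5.1.** If **R 1** (or **R 2**), **T 1** and **W 1** hold and $\pi$ is known, then this procedure satisfies

$$\mathcal E_N\le\Lambda\Big(3+\frac{A^2D^2}{\sigma^2}\Big)R_N^*\qquad\text{for all }N. \tag{5.1}$$

**Proof.** Adjoin $Z=(Z_1,\dots,Z_N)$ to $\mathcal F_0$. This preserves **W 1**, because the $G_n$ are independent of everything else. Let $\lambda$ be the conditional law of the trajectory given $Z$, and put $\Psi_n=2H(\lambda\|\pi_n)$.

Apply (4.3) in $\mathbf R^{kN}$, taking for $\nu$ the law $Q_1$ of the optimal predictor. This gives

$$\mathsf E\Psi_1=2I(\theta;Z)\le R_N^* .$$

Further,
$$\Psi_n-\Psi_{n+1}=2\int\log f_n\,d\lambda-2\log\int f_n\,d\pi_n .$$
Thus (4.7) and (4.8) yield

$$\|e_n\|^2/\Lambda\le u(\Psi_n-\mathsf E_n\Psi_{n+1})+\int\|y_n-\theta_n\|^2\,d\lambda .$$

The last term has the expectation $2\mathsf E\|\theta_n-\mathsf E(\theta_n|Z)\|^2$. The sum of these expectations over $n\le N$ is at most $2R_N^*$. Summation gives $\mathcal E_N\le\Lambda(u+2)R_N^*$. ∎

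For a stationary trend, the terms of $R_N^*$ decrease to a limit $r^*$, the steady-state error of the optimal filter. In this case the law of the trend need not be known.

**Theorem 5.2.** There is a procedure, depending only on $K,d,A,\sigma$, such that **R 1** (or **R 2**), **T 1** and **W 1** imply, for every strictly stationary trend,

$$\limsup_{N\to\infty}\frac{\mathcal E_N}N\le\Lambda\Big(1+\frac{A^2D^2}{\sigma^2}\Big)r^*. \tag{5.2}$$

**Proof.** Enumerate as $\psi_1,\psi_2,\dots$ the maps obtained by composing a polynomial map $(\mathbf R^k)^m\to\mathbf R^k$, $m\ge1$, having rational coefficients, with the projection onto $K$. For each $m$ and each probability measure on $(\mathbf R^k)^m$, these maps are dense in mean square among the $K$-valued Borel maps.

Let $\psi_j$ have $m_j$ arguments, and let $r_j$ be its mean square error in predicting $\theta_n$ from the preceding $m_j$ observations (2.2). Then $\inf_jr_j=r^*$.

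Restart the procedure of Section 2 on consecutive blocks of lengths $1,2,3,\dots$. On a block of length $L$, let $Q^{(j)}$ be the initial law for the predictor which equals a fixed point of $K$ during the first $m_j$ steps and uses $\psi_j$ afterwards. Start from $Q_1=\sum_j2^{-j}Q^{(j)}$.

Since $Q_1\ge2^{-j}Q^{(j)}$, inequality (4.2) bounds the expected error on the block by

$$\Lambda u\,(2j\log2+m_jD^2+Lr_j)\qquad\text{for every }j.$$

The first $N$ steps are covered by $O(\sqrt N)$ blocks of total length $N+O(\sqrt N)$. Hence $\limsup\mathcal E_N/N\le\Lambda ur_j$ for every $j$. ∎

## 6. SHARPNESS OF THE CONSTANT

**Theorem 6.1.** Let $A>d$, and in the case of **R 1** let $k\ge2$. There is a constant $C$ with the following property. For every $\varepsilon>0$, all sufficiently small $h>0$ and all $N\ge N_0(h)$, there exist

- a random trend with $\|\theta_n\|\le Ch$ and $R_N^*\ge Nh^2/C$,
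- $\mathcal F_0$-measurable linear functions $M_n(x)=B_n(x-\theta_n)$ satisfying **R 1** (respectively **R 2**),
- independent normal errors satisfying **W 1**,

such that every procedure, randomized or not, has

$$\mathcal E_N\ge(\Lambda-\varepsilon)R_N^*. \tag{6.1}$$

Taking for $K$ the ball of radius $Ch$, so that $u\to1$, we see that $\Lambda$ cannot be lowered in Theorem 4.1. The trend also satisfies **T 2** with $g_n=0$ and $s=Ch$. For a fixed ball $K$, small $h$ and large $N$, the additive term of (4.10) is negligible against $R_N^*$. So $\Lambda$ cannot be lowered in Theorem 4.2 either.

**Proof.** The trend will be a codeword with an independent disturbance. The regression function uses the disturbance to weaken the signal which carries the codeword. Constants in $O(\cdot)$ depend only on $\kappa$.

*(a) Construction.* Let $\mathbf i,\mathbf j$ be the first two coordinate vectors. We define a random sign $\tau$, vectors $\xi_\pm$ and matrices $B_\pm$. Write $\mathrm{Id}$ for the identity matrix.

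In the case of **R 1**, let $J\mathbf i=\mathbf j$ and $J\mathbf j=-\mathbf i$, and let $J$ vanish on the other coordinate vectors. Put

$$\mathsf P(\tau=-)=\tfrac12,\qquad \xi_\pm=\mathbf i\pm\sqrt c\,\mathbf j,\qquad B_\pm=\mathrm{Id}\pm\frac{1-c}{\sqrt c}\,J .$$

These matrices satisfy **R 1**, because $(1-c)^2/c=\kappa^2-1$.

In the case of **R 2**, put

$$\mathsf P(\tau=-)=\frac c{2(1+c)},\qquad \xi_\pm=\pm(1+c)\mathbf i,\qquad B_+=\mathrm{Id},\quad B_-=\kappa\,\mathrm{Id}.$$

Let $w=\mathsf E\|\xi_\tau\|^2$. It equals $1+c$ in the first case and $(1+c)^2$ in the second. In both cases, direct calculation gives

$$\mathsf E\xi_\tau=\mathbf i,\qquad \mathsf EB_\tau\xi_\tau=c\,\mathbf i,\qquad w=\Lambda(w-1+c^2). \tag{6.2}$$

Let $\tau_n$ be independent copies of $\tau$. Let $\eta=(\eta_1,\dots,\eta_N)$ be a random sequence of signs, independent of them, to be chosen below. Set

$$\theta_n=h\eta_n\xi_{\tau_n},\qquad M_n(x)=B_{\tau_n}(x-\theta_n).$$

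Write the standard normal error as $W_n'+W_n''$, with independent centred normal parts of covariance $(1-h)\mathrm{Id}$ and $h\,\mathrm{Id}$. Then $Y_n=S_n'-S_n$, where

$$S_n=h\eta_nB_{\tau_n}\xi_{\tau_n}-W_n',\qquad S_n'=B_{\tau_n}X_n+W_n'' .$$

*(b) Choice of the code.* Let $\eta_0$ be a random sign and let $\chi$ be a random vector with $\|\chi\|=O(h)$. For an independent standard normal $G$,

$$I(\eta_0;\chi+G)=I(\chi;\chi+G)-I(\chi;\chi+G\,|\,\eta_0).$$

Applying (4.4) to both terms, we get $2I(\eta_0;\chi+G)=\operatorname{Var}\mathsf E(\chi|\eta_0)+O(h^4)$. If $\eta_n$ has mean $m$, it follows from (6.2) that, uniformly in $m$,

$$2I(\eta_n;S_n)=c^2h^2(1-m^2)+O(h^3), \tag{6.3}$$

$$2I(\eta_n;Z_n)=h^2(1-m^2)+O(h^4). \tag{6.4}$$

Thus the memoryless channel $\eta_n\mapsto S_n$ has capacity $\Gamma=c^2h^2/2+O(h^3)$. By Shannon's coding theorem, at every rate below $\Gamma$ there are codes whose error probability tends to zero as the length grows [8]. By Fano's inequality, for large $N$ we can therefore take $\eta$ uniform on a code of at most $\exp(N\Gamma)$ words, with

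$$I(\eta;S_1,\dots,S_N)\ge N(\Gamma-h^3). \tag{6.5}$$

*(c) The error of the filter.* Put $\tilde m_n=\mathsf E(\eta_n|Z_1,\dots,Z_{n-1})$. By (6.2),

$$R_N^*=h^2\sum_n(w-\mathsf E\tilde m_n^2).$$

The chain rule and (6.4) give

$$2N\Gamma\ge2I(\eta;Z_1,\dots,Z_N)=h^2\sum_n(1-\mathsf E\tilde m_n^2)+O(Nh^4).$$

Consequently,

$$Nh^2(w-1)\le R_N^*\le Nh^2\big(w-1+c^2+O(h)\big). \tag{6.6}$$

*(d) The error of a procedure.* We shall show that

$$\mathcal E_N\ge Nh^2\big(w-O(\sqrt h)\big). \tag{6.7}$$

We may assume that $\mathcal E_N\le Nh^2w$. Then $\sum_n\mathsf E\|X_n\|=O(Nh)$.

Let $\mathcal H_n$ be generated by the randomization of the procedure and by $S_j,S_j'$ for $j\le n$. Then $X_n$ is $\mathcal H_{n-1}$-measurable. Put $m_n=\mathsf E(\eta_n|\mathcal H_{n-1})$. Since $\mathsf E(\theta_n|\mathcal H_{n-1})=hm_n\mathbf i$,

$$\mathcal E_N\ge h^2\sum_n(w-\mathsf Em_n^2). \tag{6.8}$$

Condition on $\mathcal H_{n-1}$. The laws of $S_n'$ for $\tau_n=+$ and for $\tau_n=-$ have total variation distance $q_n=O(\|X_n\|/\sqrt h)$, and so they have a common part of mass $1-q_n$. We can therefore generate $S_n'$ by tossing an independent coin, and consulting $\tau_n$ only with probability $q_n$. For the conditional law, this gives

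$$I(\eta_n;S_n,S_n')\le I(\eta_n;S_n)+q_nI(\eta_n;S_n,\tau_n).$$

The last mutual information equals $I(\eta_n;S_n|\tau_n)$, which is $O(h^2)$ by (4.4).

Given $\mathcal H_{n-1}$, the pair $(S_n,S_n')$ depends on $\eta$ only through $\eta_n$. Hence the chain rule, (6.5) and (6.3) yield

$$Nc^2h^2\le c^2h^2\sum_n(1-\mathsf Em_n^2)+O(Nh^3)+O(h^{3/2})\sum_n\mathsf E\|X_n\| .$$

It follows that $\sum_n\mathsf Em_n^2=O(N\sqrt h)$, and (6.8) gives (6.7).

By (6.2), (6.6) and (6.7), we have $\mathcal E_N/R_N^*\ge\Lambda-O(\sqrt h)$. This proves (6.1). ∎
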